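# A Lower Bound for Finding Hedging Points from a Single Run, and the Inefficiency of Sample-path Optimization in Markovian Fluid Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Sample-path optimization selects the hedging points of a fluid production system by minimizing the cost of one long run. We determine how much better the same run can be used. We consider a single machine with finite-state Markovian capacity and demand, linear costs, no zero-drift states, and $n$ positive optimal hedging points. As the run length $T$ grows, the $n$ errors of sample-path optimization become independent and Gaussian. We prove a local asymptotic minimax lower bound on the excess cost of any procedure that learns the transition rates only from the run, and we show that it is attained. If the load tends to one after $T\to\infty$, sample-path optimization exceeds this bound by a factor that converges to
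$$n\cdot\frac{2(\gamma-\ln(1+\gamma))}{\ln^2(1+\gamma)},$$
where $\gamma$ is the ratio of backorder cost to holding cost. The limit depends on no other feature of the system.

**Keywords** Hedging points · Sample-path optimization · Infinitesimal perturbation analysis · Minimax lower bounds · Heavy traffic · Stochastic fluid models

## 1 Introduction

Since the work of Kimemia and Gershwin (1983), unreliable production systems have often been modelled as controlled fluids. The standard control is a hedging point policy. It assigns an inventory target to each state in which capacity exceeds demand, and it moves the inventory towards the current target as fast as possible.

Gürkan et al. (2007) computed these targets by sample-path optimization (SPO). They fix one long trajectory of machine and demand states, differentiate its cost by infinitesimal perturbation analysis (IPA), and pass the resulting deterministic problem to a nonlinear solver. In this way they handled Markovian systems with as many as 22 hedging points. They checked convergence only numerically.

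A good solver removes the optimization error, but the sampling error remains. We ask how large it is, and how far any other use of the same run could reduce it. We work with exponential holding times, as in their experiments, and assume that there are no zero-drift states and that the optimal hedging points are positive.

There are three results.

1. We find the limit law of SPO. The errors in different hedging points are asymptotically independent, although all come from the same random numbers. The excess cost, multiplied by $T$, converges in law, and we denote the mean of the limit by $R_{\rm SPO}$. Every hedging point contributes at least an explicit amount to this mean, however rarely it is used.
2. We give a lower bound $R_{\min}$ for all procedures that know the transition rates only through the run. Fitting the rates and optimizing the fitted model attains it.
3. Our main result evaluates $R_{\rm SPO}/R_{\min}$ as the load tends to one. The limit is the expression in the abstract. With $n=22$ and $\gamma=10$, the values in the largest example of Gürkan et al. (2007), it is about 58.

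The loss is larger for the gap between two hedging points. If $\varepsilon$ is the mean spare capacity, the asymptotic variance of the gap is at least of order $\varepsilon^{-4}$ under SPO. It stays bounded under the efficient procedure.

Section 2 reviews related work and Section 3 describes the problem. Section 4 contains the limit law and the lower bound, Section 5 treats heavily loaded systems, and Section 6 concludes. The lemmas are proved in three appendices.

## 2 Literature

The relevant work falls into two groups: the control of fluid systems, and the accuracy of optimization from samples.

Bielecki and Kumar (1988) proved that a hedging point policy minimizes the average cost of a two-state machine. Sethi et al. (1997) treat general Markovian capacity. Brémaud et al. (1997) analyze IPA for hedging points. Our Lemma 2 is a verification argument in this tradition. It represents the marginal cost as a stopped integral, an idea familiar from singular control (Karatzas and Shreve 1984). Bhandari and Russo (2024) give general conditions under which stationary points of a policy class are optimal. The matrix-exponential form of the crossing counts in our Lemma 8 goes back to Ramaswami (1999).

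Robinson (1996) gives conditions for the convergence of SPO, and Shapiro (1993) gives limit laws for sampled stochastic programs. For independent data of unrestricted distribution, empirical minimization is locally minimax under regularity conditions (Duchi and Ruan 2021). Jiang and Pananjady (2026) and Yang and Yuan (2026) study its limitations in static convex and linear problems.

It is known that a correct model can help. For independent data and a well-specified parametric family, Elmachtoub et al. (2023) show that estimating and then optimizing has stochastically smaller limiting regret than empirical minimization. Zhang et al. (2020) and Chen et al. (2026) derive limit theorems for empirical dynamic programming and for trajectory-based optimization, in finite-horizon and discounted inventory models respectively.

The closest work in spirit is Cheikhi and Russo (2023). They compare Monte Carlo and temporal difference evaluation of a fixed policy in a finite terminating Markov reward process. They attribute the gain to the pooling of trajectories, and they find that it is largest for differences of values. A similar mechanism operates here. Finally, Whitt (1989) and Asmussen (1992) show how the run length needed to estimate a queueing performance measure grows in heavy traffic.

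Our statistical tools are standard. To our knowledge, the independence of the SPO errors and the exact efficiency factor, with its dependence on the number of hedging points, are new.

## 3 Problem description

The machine state $\alpha(t)$ and the demand state $\beta(t)$ are independent, irreducible, finite continuous-time Markov chains. Let $S=(\alpha,\beta)$, with generator $Q=(q_{kl})$, exit rates $q_k=-q_{kk}$ and stationary law $\pi$. In state $k=(i,j)$ the capacity is $r_k=r_i\ge0$ and the demand rate is $d_k=d_j>0$. Put $u_k=r_k-d_k$.

Let $\mathcal N=\{k:u_k>0\}$ be the set of non-deficient states and $\mathcal D=\{k:u_k<0\}$ the set of deficient states. Put $n=|\mathcal N|$. The letter $s$ always denotes an element of $\mathcal N$.

**Assumption 1** No $u_k$ is zero, $\mathcal D$ is nonempty, and $\varepsilon:=\sum_k\pi_ku_k>0$.

For $z\in\mathbf R^{\mathcal N}$, the inventory $X=X^z$ moves with velocity $b_{S(t)}(X(t))$, where
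$$
b_k(x)=\begin{cases}u_k&\text{if }k\in\mathcal D,\text{ or if }k\in\mathcal N\text{ and }x<z_k,\\ 0&\text{if }k\in\mathcal N\text{ and }x=z_k,\\ -d_k&\text{if }k\in\mathcal N\text{ and }x>z_k.\end{cases}
$$
This is the policy class of Gürkan et al. (2007). The initial condition is fixed. With $c(x)=c^+x^++c^-x^-$ and $c^\pm>0$, put
$$
J_T(z)=\frac1T\int_0^Tc(X^z(t))\,dt,\qquad J(z)=\lim_{T\to\infty}J_T(z),\qquad \operatorname{Reg}(z)=J(z)-\inf J.
$$

**Assumption 2** $J$ has a minimizer $z^*$ whose coordinates are all positive.

Theorem 3 shows that Assumption 2 holds automatically in heavy traffic. Fix a compact box $Z$ with $z^*$ in its interior. The SPO solution $\hat z_T$ is any measurable minimizer of $J_T$ over $Z$.

A *procedure* is a possibly randomized function of $\{S(t):t\le T\}$ with values in $Z$. It may use the costs, capacities, demand rates and transition diagrams, but not the transition rates. The control does not affect $S$, so this class contains SPO as well as stochastic approximation along a single run.

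Let $\varphi=(\varphi_e)$ list the logarithms of the rates on the edges $e$ of the two diagrams, and let $I_e>0$ be the long-run frequency of transition $e$. Let $N_e$ be the number of such transitions in the run, and $T_e$ the time spent in the state from which $e$ starts. The *plug-in procedure* estimates each rate by $N_e/T_e$ and minimizes the average cost of the fitted model over $Z$. It returns an arbitrary point if a fitted rate is zero or undefined, or if the fitted model is unstable.

Let $\chi$ solve $Q\chi=\varepsilon\mathbf 1-u$ with $\pi\chi=0$, and put
$$\sigma^2=\sum_{k,l}\pi_kq_{kl}(\chi_l-\chi_k)^2.$$
This is the asymptotic variance of the net capacity $\int_0^tu_S$. Throughout, $|\cdot|$ is the maximum norm, and $C$ and $\eta$ are positive constants that may change from line to line.

## 4 The limit law and the lower bound

Let $u_{\min}=\min_k|u_k|$ and $q_{\max}=\max_{k\in\mathcal D}q_k$. Let $G_s$, $s\in\mathcal N$, be independent standard normal variables.

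**Theorem 1** *Under Assumptions 1 and 2, $z^*$ is the unique minimizer of $J$. There are positive numbers $H_s$ and $\lambda_s$ such that $\operatorname{Reg}(z^*+\Delta)=\frac12\sum_sH_s\Delta_s^2+o(|\Delta|^2)$ and, as $T\to\infty$,*
$$
\sqrt T(\hat z_T-z^*)\Rightarrow\Big(\sqrt{2\lambda_s/H_s}\;G_s\Big)_{s\in\mathcal N},\qquad T\operatorname{Reg}(\hat z_T)\Rightarrow\sum_s\lambda_sG_s^2 .
$$
*Moreover, for every $s$,*
$$
\lambda_s\ge\frac{(c^-)^2\,u_{\min}}{4(c^++c^-)\,q_{\max}^2}.\tag{4.1}
$$

We write $R_{\rm SPO}=\sum_s\lambda_s$ for the mean of the limit law.

**Theorem 2** *Under Assumptions 1 and 2, the optimal vector $z^*(\cdot)$ is uniquely defined near $\varphi$ and is differentiable at $\varphi$. Put*
$$
\Omega_{ss'}=\sum_e\frac1{I_e}\frac{\partial z_s^*}{\partial\varphi_e}\frac{\partial z_{s'}^*}{\partial\varphi_e},\qquad R_{\min}=\frac12\sum_sH_s\Omega_{ss}.
$$
*Every family of procedures $\check z_T$ satisfies*
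$$
\lim_{B\to\infty}\liminf_{T\to\infty}\sup_{|h|\le B}E_{\varphi+h/\sqrt T}\min\{B,\;T\operatorname{Reg}_{\varphi+h/\sqrt T}(\check z_T)\}\ge R_{\min}.\tag{4.2}
$$
*The plug-in procedure attains equality, and it satisfies $\sqrt T(\check z_T-z^*)\Rightarrow N(0,\Omega)$.*

We first state four lemmas, which are proved in Appendix 1. They hold for any irreducible generator $Q$ satisfying Assumption 1, whether or not it has product form.

Call $t$ a *contact* if $(S(t),X(t))=(s,z_s)$ for some $s$. Let $\tau\ge0$ be the first contact. Let the *label* $\iota(t)$ be the state $s$ at the most recent contact. Write $\bar E$ for steady-state expectation, and $m_s$ for the steady-state probability of $(s,z_s)$. For $f$ of polynomial growth define
$$
\mathcal K_sf=f(s,z_s)+\sum_{k\ne s}q_{sk}\,E_{k,z_s}\int_0^\tau f(S(t),X(t))\,dt .
$$
For $z>0$, put $F_s(z,Q)=\mathcal K_sc'$.

**Lemma 1** *Let $z$ range over a bounded set.*

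*(a) For each $p\ge1$, $E_{k,x}\tau^p\le C_p(1+|x|)^p$, uniformly in $z$ and locally uniformly in $Q$.*

*(b) We have $|X^z(t)-X^{\tilde z}(t)|\le|z-\tilde z|$. There are stopping times, not depending on $z$, that divide the run after an initial delay into independent and identically distributed cycles. Each cycle begins with a contact in one fixed state. The cycle length $\ell$ is bounded away from zero and has all moments.*

*(c) Fix $z>0$. Almost surely, for almost every $t$ in a cycle, $X^z(t)\ne0$ and $X^{z+\Delta}(t)=X^z(t)+\Delta_{\iota(t)}$ for all sufficiently small $\Delta$.*

*(d) We have $m_s>0$ and $\bar E[f(S,X);\iota=s]=m_s\mathcal K_sf$. For $z>0$, $\partial J/\partial z_s=m_sF_s$.*

*(e) $J$ is continuous in $(z,Q)$. On $\{z>0\}$ so are $m_s$ and $\mathcal K_sf$, if $f$ is continuous off $x=0$.*

For the next three lemmas, suppose that $z>0$ and $F(z,Q)=0$. Define
$$
w_k(x)=E_{k,x}\int_0^\tau c'(X(t))\,dt,\qquad v_k=w_k',\qquad \Gamma_k(x)=\sum_lq_{kl}\big(w_l(x)-w_k(x)\big)^2 .
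$$
Let $L$ be the sum of $1/|u_{S(t)}|$ over the times $t<\tau$ at which $X$ crosses zero.

**Lemma 2** *(a) The functions $w_k$ are continuous. The functions $v_k$ exist and are locally Lipschitz off zero. Both have at most linear growth, $w_s(z_s)=v_s(z_s)=0$, and*
$$
b_k(x)v_k(x)+(Qw)_k(x)+c'(x)=0\qquad(x\ne0).\tag{4.3}
$$

*(b) For $x\ne 0$, $v_k(x)=(c^++c^-)E_{k,x}L$. This is positive except at the points $(s,z_s)$. Also,*
$$A_s:=\sum_{k\ne s}q_{sk}v_k(z_s)>0.$$

*(c) $z$ is the unique minimizer of $J$ over $\mathbf R^{\mathcal N}$.*

The constants in Theorem 1 will be
$$
H_s=m_sA_s,\qquad \lambda_s=\frac{\mathcal K_s\Gamma}{2A_s}.\tag{4.4}
$$

**Lemma 3** *For $\tilde Q$ near $Q$, $F(\cdot,\tilde Q)$ has a positive root $z(\tilde Q)$, and*
$$
z_s(\tilde Q)=z_s-\mathcal K_s[(\tilde Q-Q)w]/A_s+o(|\tilde Q-Q|).\tag{4.5}
$$
*As $(\Delta,\tilde Q)\to(0,Q)$,*
$$
\operatorname{Reg}_{\tilde Q}(z(\tilde Q)+\Delta)=\tfrac12\sum_sH_s\Delta_s^2+o(|\Delta|^2+|\tilde Q-Q|^2).\tag{4.6}
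$$

**Lemma 4** *The IPA derivatives of the cost of one cycle,*
$$D_s=\int_{\rm cycle}c'(X(t))\,1\{\iota(t)=s\}\,dt,$$
*have mean zero, are uncorrelated, and satisfy $ED_s^2=(E\ell)\,m_s\mathcal K_s\Gamma$.*

*Proof of Theorem 1* Lemma 1(d) gives $F(z^*,Q)=0$. Lemmas 2 and 3 then give uniqueness and the quadratic expansion. By compactness, $\operatorname{Reg}(z^*+\Delta)\ge\eta|\Delta|^2$ on $Z$.

For cycle $j$, with length $\ell_j$ and derivative vector $D^{(j)}$, define on $Z-z^*$
$$
f_j(\Delta)=\int_{{\rm cycle}\ j}\big[c(X^{z^*+\Delta})-c(X^{z^*})\big]dt-\ell_j\operatorname{Reg}(z^*+\Delta)-\Delta\cdot D^{(j)} .
$$
These random functions are independent and identically distributed, have mean zero, and vanish at $0$.

Let $\Lambda(\delta)$ be the Lipschitz constant of $f_1$ on $\{|\Delta|\le\delta\}$. By Lemma 1(b), $\Lambda(\delta)\le C\ell_1$. By Lemma 1(c) and the continuity of $\nabla J$, $\Lambda(\delta)\to0$ almost surely as $\delta\to0$. Hence $\|\Lambda(\delta)\|_2$ is bounded and tends to zero.

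The maximal inequality for Lipschitz parametric classes (van der Vaart 1998, Example 19.7 and Corollary 19.35) gives
$$
E\sup_{|\Delta|\le\delta}\Big|\sum_{j\le N}f_j(\Delta)\Big|\le C\delta\sqrt N\,\|\Lambda(\delta)\|_2 .
$$
The supremum is a submartingale in $N$, and $[0,T]$ contains at most $CT$ cycles. For any $\rho>0$, Doob's inequality therefore gives
$$
\sum_{i\ge0}P\Big(\max_{N\le CT}\sup_{|\Delta|\le2^i/\sqrt T}\Big|\sum_{j\le N}f_j(\Delta)\Big|>\rho4^{i-1}\Big)\le\frac C\rho\sum_{i\ge0}2^{-i}\|\Lambda(2^i/\sqrt T)\|_2\longrightarrow0 .
$$
The initial delay and the last incomplete cycle contribute $O_P(1)|\Delta|$. Thus, uniformly on $Z-z^*$,
$$
T[J_T(z^*+\Delta)-J_T(z^*)]=T\operatorname{Reg}(z^*+\Delta)+\sqrt T\,\Delta\cdot\zeta_T+o_P(1+T|\Delta|^2),\tag{4.7}
$$
where $\zeta_T=T^{-1/2}\sum_jD^{(j)}$, summed over the complete cycles. By Lemma 4 and Anscombe's theorem, $\zeta_T\Rightarrow N(0,\operatorname{diag}(m_s\mathcal K_s\Gamma))$.

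At $\Delta=\hat z_T-z^*$ the left side of (4.7) is nonpositive. Quadratic growth then implies $\sqrt T(\hat z_T-z^*)=O_P(1)$. On bounded sets of $x=\sqrt T\Delta$, the right side equals $\frac12\sum_sH_sx_s^2+x\cdot\zeta_T+o_P(1)$. Comparison with the minimizer of this quadratic gives
$$\sqrt T(\hat z_{T,s}-z_s^*)=-\zeta_{T,s}/H_s+o_P(1).$$
Both limit laws follow, with the constants (4.4).

To prove (4.1), let
$$\varrho_s=\sum_{k\ne s}q_{sk}E_{k,z_s}[\text{number of downcrossings of zero before }\tau].$$
Each downcrossing is matched by one upcrossing. Hence Lemma 2(b) gives $0<A_s\le2(c^++c^-)\varrho_s/u_{\min}$.

For $k\in\mathcal D$ and $x<0$, equation (4.3) gives $(Qw)_k=c^-+|u_k|v_k\ge c^-$. By Cauchy–Schwarz, $\Gamma_k(x)\ge(c^-)^2/q_k$. After a downcrossing in state $k$, the process remains in $k$, below zero, for a mean time $1/q_k$. Therefore $\mathcal K_s\Gamma\ge\varrho_s(c^-)^2/q_{\max}^2$, and (4.1) follows from (4.4). □

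*Proof of Theorem 2* Lemmas 2(c) and 3 give uniqueness and differentiability. With $Q_e=\partial Q/\partial\varphi_e$,
$$
\partial z_s^*/\partial\varphi_e=-\mathcal K_s[Q_ew]/A_s.\tag{4.8}
$$
The log-likelihood ratio of $\varphi+h/\sqrt T$ to $\varphi$ is
$$
\sum_e\Big[\frac{h_eN_e}{\sqrt T}-\big(\exp(h_e/\sqrt T)-1\big)\exp(\varphi_e)T_e\Big].
$$
The martingales $N_e-\exp(\varphi_e)T_e$ are orthogonal, and $\exp(\varphi_e)T_e/T\to I_e$. By the martingale central limit theorem, the model is locally asymptotically normal with information matrix $\operatorname{diag}(I_e)$.

Write $z^*_h=z^*(\varphi+h/\sqrt T)$. Let $g\ge0$ have closed, convex, symmetric sublevel sets. The Hájek–Le Cam theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) states that every family of estimators satisfies
$$
\sup_{\mathcal H\text{ finite}}\liminf_{T\to\infty}\max_{h\in\mathcal H}E_{\varphi+h/\sqrt T}\,g\big(\sqrt T(\check z_T-z_h^*)\big)\ge Eg(N(0,\Omega)).
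$$

Take $g(x)=\min\{B_0,\frac{1-\rho}2\sum_sH_sx_s^2\}$ with $0<\rho<1$. For $h$ in a bounded set and $T$ large,
$$
\min\{B_0,T\operatorname{Reg}_{\varphi+h/\sqrt T}(z)\}\ge g\big(\sqrt T(z-z_h^*)\big)-\rho\qquad\text{for all }z\in Z.
$$
In a small fixed neighborhood of $z^*$ this follows from (4.6). Outside it, the regret is bounded away from zero by uniqueness and Lemma 1(e). Letting $\rho\to0$ and $B_0\to\infty$ proves (4.2).

Finally, the estimates $\hat\varphi_e=\ln(N_e/T_e)$ satisfy
$$\sqrt T(\hat\varphi_e-\varphi_e)=\frac{N_e-\exp(\varphi_e)T_e}{I_e\sqrt T}+o_P(1).$$
Let $h_T$ be any bounded sequence. By Le Cam's third lemma and (4.5), the plug-in error $\sqrt T(\check z_T-z^*_{h_T})$ converges to $N(0,\Omega)$ under $\varphi+h_T/\sqrt T$. Equation (4.6) and bounded convergence give equality in (4.2). □

**Remark 1** The two constants can differ by a factor linear in $n$ at a fixed load. Take a constant-demand system satisfying Assumptions 1 and 2, and add a demand chain whose $M$ states all have that demand rate. Set $z_{(i,j)}=z_i^*$.

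A demand transition takes a contact directly to another contact. So $\mathcal K_{(i,j)}=\mathcal K_i$ on functions that do not depend on $j$. Thus $z$ is optimal and $\lambda_{(i,j)}=\lambda_i$. Also $\sum_jH_{(i,j)}=H_i$, while (4.8) vanishes for demand edges and is unchanged for machine edges. Hence $R_{\rm SPO}$ is multiplied by $M$, and $R_{\min}$ does not change.

## 5 Heavily loaded systems

A *heavy-traffic sequence* is a sequence of systems satisfying Assumption 1, with fixed state space and costs, in which $(Q,r,d)$ converges and $\varepsilon\to0$. We require the limit to have an irreducible generator, positive demand rates and no zero $u_k$. Then $\chi$ is nonconstant in the limit, so $\sigma^2$ has a positive limit. Constants in $O(\cdot)$ may depend on the sequence. Put
$$\gamma=c^-/c^+,\qquad a=\ln(1+\gamma).$$

**Theorem 3** *Consider a heavy-traffic sequence with fixed machine and demand diagrams, whose edge rates have positive limits. Then Assumption 2 holds for all small $\varepsilon$, and for every $s$,*
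$$
\lambda_s=\frac{c^+\sigma^4(\gamma-a)}{2\varepsilon^3}(1+O(\varepsilon)),\qquad R_{\min}=\frac{c^+\sigma^4a^2}{4\varepsilon^3}(1+O(\varepsilon)).
$$
*Consequently*
$$
\frac{R_{\rm SPO}}{R_{\min}}=n\cdot\frac{2(\gamma-\ln(1+\gamma))}{\ln^2(1+\gamma)}+O(\varepsilon).\tag{5.1}
$$
*For $s\ne s'$, consider $\sqrt T$ times the error in the gap $z_s^*-z_{s'}^*$. The variance of its limit law is at least $2\sigma^6(\gamma-a)\varepsilon^{-4}(1+O(\varepsilon))$ under SPO, and is $O(1)$ under the plug-in procedure.*

The coefficient of $n$ in (5.1) equals $2(e^a-1-a)/a^2$, so it always exceeds one.

We need two lemmas, which are proved in Appendix 3. They hold for any heavy-traffic sequence, without product form.

**Lemma 5** *Along a heavy-traffic sequence, let $z>0$ be a root of $F$, and put $y=\min_sz_s$ and $\bar y=\max_sz_s$. For small $\varepsilon$ there are a number $\theta=2\varepsilon/\sigma^2+O(\varepsilon^2)$ and a probability vector $\mu=\pi+O(\varepsilon)$ with the following properties.*

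*(a) We have $\theta y=a+O(\varepsilon)$ and $\bar y-y=O(1)$. On $[y,\bar y]$, $w=O(1)$.*

*(b) Put $\omega(\xi)=c^+(e^{\theta\min(\xi,y)}-1)/\varepsilon$. Uniformly in $\xi>0$,*
$$w_l(y-\xi)-w_k(y-\xi)=\omega(\xi)(\chi_l-\chi_k)+O(1).$$

*(c) There are numbers $\nu_s\in[\eta,C]$ such that $\mathcal K_s$ is integration against a measure supported on $x\le\bar y$, with mass $O(1)$ on $[y,\bar y]$ and with density*
$$\nu_s\mu_le^{-\theta\xi}+O(e^{-\eta\xi})\quad\text{at }(l,y-\xi),\ \xi>0.$$
*Moreover, $A_s=(c^++c^-)\nu_se^{-\theta y}+O(e^{-\eta y})$.*

The bounded gaps in part (a) were observed numerically by Gürkan et al. (2007, Section 5.2.1). Here they serve only as an auxiliary estimate.

**Lemma 6** *Along a heavy-traffic sequence, $F$ has a positive root for all small $\varepsilon$.*

*Proof of Theorem 3* Assumption 2 follows from Lemmas 6 and 2(c). Define a functional that does not depend on $s$:
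$$\mathcal I[f]=\int_0^\infty e^{-\theta\xi}\sum_l\mu_lf(l,y-\xi)\,d\xi .$$
We have $0\le\omega(\xi)\le C\min(\xi,1/\varepsilon)$. By Lemma 5(a) and (b), the functions $1$, $\Gamma$ and $Q_ew$ are therefore bounded by $C(1+|y-x|)^2$ on $x\le\bar y$. For each of them, Lemma 5(c) gives
$$
\mathcal K_sf=\nu_s\mathcal I[f]+O(1).\tag{5.2}
$$
It also gives $A_s=c^+\nu_s(1+O(\varepsilon))$. Direct integration, using $\theta y=a+O(\varepsilon)$, yields
$$
\int_0^\infty e^{-\theta\xi}\omega\,d\xi=\frac{c^+(a+O(\varepsilon))}{\varepsilon\theta},\qquad
\int_0^\infty e^{-\theta\xi}\omega^2\,d\xi=\frac{2(c^+)^2(\gamma-a+O(\varepsilon))}{\varepsilon^2\theta}.\tag{5.3}
$$

*The SPO constant.* By Lemma 5(b), $\sum_l\mu_l\Gamma_l(y-\xi)=\sigma^2\omega(\xi)^2+O(1/\varepsilon)$. When we insert (5.2) and (5.3) into (4.4), the factor $\nu_s$ cancels:
$$
\lambda_s=\frac{c^+\sigma^2(\gamma-a)}{\varepsilon^2\theta}(1+O(\varepsilon)).
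$$
Substituting for $\theta$ gives the first formula.

*The lower bound.* Lemma 1(d) gives $\sum_sm_s\mathcal K_s1=1$, and $\mathcal I[1]=1/\theta$. Hence
$$
\sum_sH_s=c^+\theta(1+O(\varepsilon)).\tag{5.4}
$$
Since the two chains are independent, $\chi$ is a function of the machine state plus a function of the demand state. Thus every transition along an edge $e$ changes $\chi$ by the same amount $\delta_e$. It follows that
$$\pi Q_e\chi=I_e\delta_e,\qquad \sigma^2=\sum_eI_e\delta_e^2.$$
Lemma 5(b) now gives $\mu Q_ew(y-\xi)=I_e\delta_e\,\omega(\xi)+O(1)$. By (4.8), (5.2), (5.3) and the expansion of $A_s$ in Lemma 5(c),
$$
\frac{\partial z_s^*}{\partial\varphi_e}=-\frac{\mathcal I[Q_ew]}{(c^++c^-)\exp(-\theta y)}+O(1)=-\frac{aI_e\delta_e}{\varepsilon\theta}+O(1/\varepsilon).\tag{5.5}
$$
The $I_e$ are bounded away from zero, so $\Omega_{ss}=a^2\sigma^2(\varepsilon\theta)^{-2}(1+O(\varepsilon))$. Together with (5.4), this gives the formula for $R_{\min}$, and hence (5.1).

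*The gaps.* The fraction in the middle of (5.5) does not depend on $s$. Therefore $\partial(z_s^*-z_{s'}^*)/\partial\varphi_e=O(1)$, and the plug-in variance is $O(1)$.

By Theorem 1, the SPO variance is $2\lambda_s/H_s+2\lambda_{s'}/H_{s'}$. The stated bound follows from $1/H_s+1/H_{s'}\ge4/(H_s+H_{s'})$ and (5.4). □

**Remark 2** The factor $n$ has a simple interpretation. IPA charges each long inventory shortfall to the last hedging point reached. A hedging point that receives a fraction $p$ of these shortfalls has variance proportional to $1/p$ and curvature proportional to $p$. Its contribution to the excess cost therefore does not depend on $p$. The plug-in procedure uses the whole run for every hedging point.

## 6 Conclusions

For the Markovian systems considered here, we have determined how far sample-path optimization can be improved without more data. As the load tends to one, the limiting mean excess cost can be reduced by the factor (5.1), and by no more in the local minimax sense. This loss belongs to the exact minimizer of the sample cost, so a better solver cannot remove it. The variance bound for gaps also suggests caution in reading orderings or clusters of hedging points from SPO solutions at high load.

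The lower bound concerns procedures that learn the transition rates from the run. It does not restrict methods that use known rates, for instance through control variates. The limits are taken with $T\to\infty$ first and the load second, and we give no finite-run guarantee. Non-exponential holding times and service-level constraints are not covered, because our proofs rely on equation (4.3) and the monotonicity of its solution.

## Appendix 1: Proofs of the lemmas in Section 4

*Proof of Lemma 1* (a) We bound the time needed to reach a prescribed point $(s,z_s)$. The process $\int_0^tu_S+\chi_{S(t)}-\varepsilon t$ is a martingale with bounded jumps and bounded jump rates. Hence $P(\int_0^tu_S<\varepsilon t/2)\le Ce^{-\eta t}$.

Let $[-C_0,C_0]$ contain all the hedging points. Below this interval $X$ has velocity $u_S$, and above it $X$ falls at a speed bounded away from zero. So the time to enter the interval satisfies the stated moment bounds.

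From inside the interval, $(s,z_s)$ is reached within a fixed time with probability at least $\eta$: the chain moves to $s$ within one time unit and then stays there. After a failed attempt, $X$ is within a bounded distance of the interval. A geometric number of attempts suffices.

(b) During a sojourn in $s$, the level $x$ becomes $\operatorname{median}(x-d_st,\;z_s,\;x+u_st)$ after time $t$. In a deficient state it is translated. These maps are nonexpansive in $(x,z)$ for the maximum norm, which proves the first claim.

Fix $s_0\in\mathcal N$ and put $t_1=C_0/\min(u_{s_0},d_{s_0})$. Let $X^0$ be the process whose hedging points are all zero. End a cycle when $(S,X^0)$ has spent $t_1$ uninterrupted time units at $(s_0,0)$ since the previous cycle ended. Since $|X^z-X^0|\le C_0$, we then have $X^z=z_{s_0}$ for every $z$. The strong Markov property gives independent and identically distributed cycles. Their moments are finite by the proof of (a) and geometric trials. In particular, $J$ exists and equals the mean cycle cost divided by $E\ell$.

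(c) Almost surely, no sojourn ends at the instant of its first contact. If a sojourn contains a contact, every nearby path also reaches its own hedging point during that sojourn. This includes the case in which the sojourn starts with a contact. If a sojourn contains no contact, nearby paths have the same velocity throughout it. Induction over the sojourns proves the formula, except at finitely many times. Since $z>0$, the velocity at level zero never vanishes, so $X^z$ spends no time there.

(d) Positivity of $m_s$ follows from the proof of (a). The time with label $s$ consists of the time at $(s,z_s)$ and the intervals from a departure from that point to the next contact. Departures to $k$ have long-run rate $m_sq_{sk}$. This proves the identity. By (b), (c) and dominated convergence over a cycle, $\partial J/\partial z_s=\bar E[c'(X);\iota=s]$.

(e) Let $\tilde z\to z$. The argument for (c) gives almost sure convergence of the first contact time from $(k,\tilde z_s)$, of the time at each hedging point in a cycle, and of the relevant integrals. Chains with generators $Q$ and $\tilde Q$ can be coupled to agree on $[0,t]$ with probability at least $1-Ct|\tilde Q-Q|$. The moment bounds give uniform integrability. □

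*Proof of Lemma 2* (a) Linear growth of $w$ follows from Lemma 1(a). Let $(k,x)$ be a non-contact point, and put $b=b_k(x)$. Let $x_1=z_k$ if $k\in\mathcal N$, and $x_1=-\infty$ otherwise. Conditioning on the first jump gives
$$
w_k(x)=\frac1b\int_x^{x_1}e^{-q_k(t-x)/b}\Big[c'(t)+\sum_{l\ne k}q_{kl}w_l(t)\Big]dt .
$$
Thus $w$ is locally Lipschitz, $w_s(z_s)=0$, and (4.3) holds away from contacts.

At a contact, $c^++(Qw)_s(z_s)=F_s=0$. Hence both one-sided derivatives of $w_s$ vanish there, and (4.3) holds there too. The remaining properties of $v$ follow from $v_k=-((Qw)_k+c')/b_k$.

(b) Differentiating (4.3) gives $b_kv_k'+(Qv)_k=0$ away from zero and from contacts. At zero,
$$
v_k(0+)-v_k(0-)=-(c^++c^-)/u_k.\tag{A.1}
$$
So a crossing of zero in state $k$, in either direction, changes $v_S(X)$ by $-(c^++c^-)/|u_k|$. Since $v$ vanishes at contacts, Dynkin's formula up to $\tau$ gives the representation. Lemma 1(a) supplies the integrability.

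From a negative level, zero must be crossed before $\tau$. From a positive non-contact point, the following event has positive probability. The process moves slightly to a level different from all hedging points, passes quickly to a deficient state, and stays there until it crosses zero. Hence $v>0$ off contacts.

Finally, $F_s=0$ implies that $q_{sk}w_k(z_s)\neq0$ for some $k\ne s$. The point $(k,z_s)$ is then not a contact, so $A_s>0$.

(c) Let $V_k$ be an antiderivative of $w_k$. The function $b_kw_k+(QV)_k+c$ is continuous, and by (4.3) it equals a constant $g_k$. Since $Q$ is irreducible, we can choose the constants of integration so that all $g_k$ have a common value $g$.

Let $\tilde z$ be any vector, with velocity $\tilde b$. Dynkin's formula for $V$ over a cycle gives
$$J(\tilde z)=g+\bar E^{\tilde z}\big[(\tilde b_S-b_S)(X)\,w_S(X)\big].$$
By (b), $w_s(x)$ has the sign of $x-z_s$. Therefore $b_s(x)$ minimizes $t\,w_s(x)$ over $t\in[-d_s,u_s]$, and the integrand is nonnegative. It vanishes if $\tilde z=z$. If $\tilde z_s\ne z_s$, it is positive at $(s,\tilde z_s)$, a point of positive probability. □

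*Proof of Lemma 3* Tildes refer to the system $(\tilde z,\tilde Q)$, where $\tilde z=z+\Delta$. Apply Dynkin's formula in that system to the unperturbed function $w$. By (4.3),
$$
\tilde E_{k,x}\!\int_0^\tau\! c'\,dt=w_k(x)-\tilde E_{k,x}w_{S(\tau)}(X(\tau))+\tilde E_{k,x}\!\int_0^\tau\!\big[(\tilde b-b)v+(\tilde Q-Q)w\big]dt .
$$
The terminal term is $O(|\Delta|^2)$, because $w_s(z_s)=v_s(z_s)=0$.

The function $(\tilde b-b)v$ is supported on $\{(s,x):|x-z_s|\le|\Delta|\}$, where it is $O(|\Delta|)$. From any point of this set, a contact occurs within time $C|\Delta|$ with probability at least $1/2$. The expected time in the set before $\tau$ is thus $O(|\Delta|)$, and this term also contributes $O(|\Delta|^2)$.

Put $x=\tilde z_s$ and sum with weights $\tilde q_{sk}$. Using Lemma 1(e) for the second equality, we obtain
$$
\begin{aligned}
F_s(\tilde z,\tilde Q)&=c^++(Qw)_s(\tilde z_s)+\tilde{\mathcal K}_s[(\tilde Q-Q)w]+O(|\Delta|^2)\\
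&=A_s\Delta_s+\mathcal K_s[(\tilde Q-Q)w]+o(|\Delta|+|\tilde Q-Q|).
\end{aligned}
$$
For a suitable $C$, the continuous map $\Delta\mapsto(\Delta_s-F_s(z+\Delta,\tilde Q)/A_s)_s$ sends the ball of radius $C|\tilde Q-Q|$ into itself. Brouwer's theorem gives a root, and the expansion gives (4.5). The root is the unique optimum by Lemma 2(c).

Lemma 1(d) and (e) now give
$$\frac{\partial J_{\tilde Q}}{\partial z_s}(z(\tilde Q)+\Delta)=H_s\Delta_s+o(|\Delta|+|\tilde Q-Q|).$$
Integration along a segment proves (4.6). □

*Proof of Lemma 4* Start time at the beginning of a cycle, and put
$$Y(t)=w_{S(t)}(X(t))+\int_0^tc'(X).$$
Equation (4.3) holds at contacts as well as between them. Hence $Y$ is the compensated sum of the jumps of $w_S(X)$. Stopped at the end of the cycle, it is a square-integrable martingale with predictable variation $\int\Gamma_S(X)\,dt$.

The label changes only at contacts, where $w=0$, and the cycle begins and ends at a contact. Therefore
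$$D_s=\int_{\rm cycle}1\{\iota(t-)=s\}\,dY(t).$$
The integrands for different $s$ have disjoint supports. The martingale isometry and Lemma 1(d) finish the proof. □

## Appendix 2: Excursions in heavy traffic

Fix a heavy-traffic sequence. Put $U=\operatorname{diag}(u_k)$ and $\Theta=-U^{-1}Q$.

**Lemma 7** *For small $\varepsilon$, the matrix $\Theta$ has simple eigenvalues $0$ and $-\theta$, where $\theta=2\varepsilon/\sigma^2+O(\varepsilon^2)$. The eigenvalue $0$ has right eigenvector $\mathbf 1$ and left eigenvector $\pi U$. The eigenvalue $-\theta$ has left eigenvector $\mu U$, where $\mu=\pi+O(\varepsilon)$ is a probability vector.*

*No other eigenvalue lies on the imaginary axis. The spectral projections $\Pi_-$ and $\Pi_+$ for the other eigenvalues in the left and right half-planes satisfy*
$$\|e^{\Theta x}\Pi_-\|+\|e^{-\Theta x}\Pi_+\|\le Ce^{-\eta x}\qquad(x\ge0).$$

*Proof* The number $-t$ is an eigenvalue of $\Theta$ exactly when $Q-tU$ is singular. Near $t=0$, the Perron eigenvalue of $Q-tU$ is simple and analytic. Its expansion is
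$$-\varepsilon t+\pi(U-\varepsilon I)\chi\,t^2+O(t^3)=-\varepsilon t+\tfrac12\sigma^2t^2+O(t^3),$$
uniformly along the sequence. Its zeros near the origin are $0$ and $\theta$. Take $\mu$ to be the normalized left Perron vector at $t=\theta$.

In the limit system, the eigenvalue $0$ of $\Theta$ has algebraic multiplicity two. For nonzero imaginary $t$, the matrix $Q-tU$ is strictly diagonally dominant and hence invertible. The remaining eigenvalues therefore stay away from the imaginary axis. The bounds follow from resolvent integrals over fixed contours. □

**Lemma 8** *Start a fluid with velocity $u_S$ at level $0$ in a state $k\in\mathcal D$, and stop it when it returns to $0$. Let $|u_l|\,p_l^k(\xi)$ be the expected number of crossings of level $-\xi$ in state $l$. Then $p_l^k(\xi)$ is the expected occupation density at $(l,-\xi)$, and*
$$p_l^k(\xi)=\nu^{(k)}\mu_le^{-\theta\xi}+O(e^{-\eta\xi}),\qquad \nu^{(k)}=O(1).$$

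*Proof* The first claim is a change of variables on each linear piece of the path. The excursion has finite mean duration, and hence a finite mean number of jumps. Almost surely no jump occurs at a given negative level. By dominated convergence, the row vector $p=p^k$ is continuous and $\sum_l|u_l|p_l(0+)=2$.

Dynkin's formula for smooth functions with compact support below zero gives $(pU)'=-pQ=pU\Theta$ in the sense of distributions. Hence $p(\xi)U=p(0+)Ue^{\Theta\xi}$.

Since $p$ is integrable, its components for the eigenvalue $0$ and for $\Pi_+$ vanish. The $\Pi_-$ component is $O(e^{-\eta\xi})$ by Lemma 7. The remaining component is a multiple of $\mu Ue^{-\theta\xi}$, and evaluation at $0+$ shows that its coefficient is bounded. □

## Appendix 3: Proofs of the lemmas in Section 5

*Proof of Lemma 5* Take $\theta$ and $\mu$ from Lemma 7, and let $z_{s_0}=y$.

*Step 1: $v=O(1)$ on $[y,\infty)$.* An excursion below $y$ starts in a deficient state and is distributed as in Lemma 8. Its expected contribution to $L$ is $\sum_lp_l^k(y)=O(1)$.

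With probability at least $\eta$, the excursion ends in state $s_0$ and hence in a contact. Indeed, the chain may stay in its first state for between one and two time units, pass quickly to $s_0$, and remain there. So from any level $x\ge y$, the expected number of excursions before $\tau$ is $O(1)$. Now apply Lemma 2(b).

*Step 2: the gaps.* Multiplying (4.3) by $\pi$ gives
$$
\sum_k\pi_kb_k(x)v_k(x)=-c'(x).\tag{A.2}
$$
Since $v\ge0$, the function $\pi w$ increases at rate at least $\eta$ on $x>0$.

On $[y,\infty)$, Step 1 and (4.3) give $Qw=O(1)$. As the limit generator is irreducible, $w_k-\pi w=O(1)$ there. Since $w_s(z_s)=0$, we get $\pi w(z_s)=O(1)$ for every $s$. Thus $\bar y-y=O(1)$, and $w=O(1)$ on $[y,\bar y]$.

*Step 3: the profile below $y$.* On $(-\infty,0)$ and on $(0,y)$ we have $v'=\Theta v$. By (A.1), the jump of $v$ at zero is $O(1)$. We consider the spectral components of $v$ in turn.

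- By (A.2) and $\pi U\mathbf 1=\varepsilon$, the component along $\mathbf 1$ is $-(c'(x)/\varepsilon)\mathbf 1$.
- On $x<0$, linear growth excludes the components for $-\theta$ and for $\Pi_-$. Hence $\Pi_-v(0+)=O(1)$, and $\Pi_-v=O(1)$ on $(0,y)$.
- Step 1 gives $\Pi_+v(y)=O(1)$. Hence $\Pi_+v=O(1)$ on $(0,y)$, and then on $(-\infty,0)$.

Matching the two sides at zero shows that the component for $-\theta$ at $0+$ is $\varepsilon^{-1}(c^++c^-)\mathbf 1+O(1)$. Therefore
$$
v(x)=\frac{(c^++c^-)e^{-\theta x^+}-c^+}{\varepsilon}\,\mathbf 1+O(1)\qquad(x<y,\ x\ne0).
$$
Let $x\uparrow y$ and use Step 1. This gives $(c^++c^-)e^{-\theta y}=c^++O(\varepsilon)$, which completes (a).

It also gives $v(y-\xi)=\omega(\xi)\mathbf 1+O(1)$. Since $\varepsilon\omega=O(1)$, equation (4.3) yields
$$Qw(y-\xi)=-\omega(\xi)u+O(1)=\omega(\xi)Q\chi+O(1).$$
This proves (b).

*Step 4: the measure $\mathcal K_s$.* Started at level $z_s$, the process never exceeds $\bar y$. From any point of $[y,\bar y]$, a contact occurs within a bounded time with probability at least $\eta$. So $\mathcal K_s$ has mass $O(1)$ on this interval.

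For $k\in\mathcal D$ let
$$n_{sk}=\sum_{l\ne s}q_{sl}E_{l,z_s}[\text{number of excursions below }y\text{ begun in state }k\text{ before }\tau].$$
By Step 1, $n_{sk}=O(1)$. The density of $\mathcal K_s$ at $(l,y-\xi)$ is $\sum_kn_{sk}p_l^k(\xi)$. Lemma 2(b) gives $A_s=(c^++c^-)\sum_{k,l}n_{sk}p_l^k(y)$. Lemma 8 now yields both expansions in (c), with $\nu_s=\sum_kn_{sk}\nu^{(k)}=O(1)$.

*Step 5: $\nu_s\ge\eta$.* Since $\mathcal K_s1=\nu_s/\theta+O(1)$, it suffices to prove $\mathcal K_s1\ge\eta/\varepsilon$.

We have $\sum_{k\ne s}q_{sk}w_k(z_s)=-c^+$, and all the factors are bounded. Hence some $k$ has $q_{sk}\ge\eta$ and $w_k(z_s)\le-\eta$. By Step 1, either $k$ is deficient or $z_k-z_s$ is bounded away from zero.

In the second case, the path from $(k,z_s)$ that remains in $k$ passes, before any contact, a level whose distance from all $n$ hedging points is bounded away from zero. With probability bounded away from zero, the chain leaves $k$ near this level and reaches a deficient state too quickly for a contact to occur.

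In either case the chain may then remain in the deficient state. So with probability at least $\eta$, the process reaches level $y-R$ before $\tau$, where $R=1+\max\chi-\min\chi$. Below $y$, the process $X+\chi_S-\varepsilon t$ is a martingale. By optional stopping, the mean time to return to $y$ is at least $1/\varepsilon$. □

*Proof of Lemma 6* For $t\in[0,1]$ put
$$Q^t=(1-t)(\mathbf 1\pi-I)+tQ.$$
These generators are irreducible and share the same $\pi$ and $\varepsilon$. Let $\mathcal T$ be the set of $t$ for which $F(\cdot,Q^t)$ has a positive root. By Lemma 3, $\mathcal T$ is open in $[0,1]$.

For small $\varepsilon$, every such root lies in $[1,\varepsilon^{-2}]^{\mathcal N}$. Otherwise we could choose exceptions along a subsequence on which $t$ converges. They would form a heavy-traffic sequence contradicting Lemma 5(a). By continuity of $F$, the set $\mathcal T$ is therefore closed.

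It remains to show that $0\in\mathcal T$. For the generator $Q^0$ and $z=y\mathbf 1$ with $y>0$,
$$F_s=c^++\sum_{k\in\mathcal D}\pi_kE_{k,y}\int_0^\tau c'(X)\,dt,$$
which is the same for all $s$.

In steady state $X^{y\mathbf 1}=y+X^0$, where $X^0\le0$. So $y\mapsto J(y\mathbf 1)$ is convex and tends to infinity as $y\to\infty$. Its right derivative at zero is $c^+P(X^0=0)-c^-P(X^0<0)$.

The mean velocity of $X^0$ is zero. This gives $\sum_su_sm_s=\varepsilon$ at $z=0$, and hence $P(X^0=0)\le\varepsilon/u_{\min}$. For small $\varepsilon$ the right derivative is thus negative, and the minimum occurs at some $y>0$. There $\sum_sm_sF_s=0$, so $F=0$. Hence $\mathcal T=[0,1]$, and $t=1$ gives the result. □
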